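# Optimal Budgeted Prediction When Costs Change

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with $N$ experts when the advice bought in round $t$ must fit within a budget $B_t$, and the costs of the experts, which sum to $C_t$, may change in every round. Amin, Kale, Tesauro and Turaga proved the regret bound $O\big(\sqrt{\sum_t \frac{C_t}{B_t}\log N}\big)$. We replace the product by a sum and obtain $O\big(\sqrt{\sum_t \frac{C_t}{B_t}+T\log N}\big)$ against an oblivious adversary. Our one condition is that the set of experts costing more than half the budget does not change. We prove a matching lower bound. We also show that the logarithmic factor returns if costs can react to the learner's observations, even when the losses are fixed in advance.

## 1 Introduction

A system that predicts with many trained models can seldom afford to run all of them on every input. The price of running a model is also rarely constant, since it depends on the input and on the load of the machine. Such a system must learn which model is best while deciding, at the current prices, which models to consult.

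Amin, Kale, Tesauro and Turaga [2] formalized this as prediction with expert advice under a per-round budget. For fixed costs of total $C$ and a budget $B$, their main theorem places the optimal regret between $\Omega\big(\sqrt{\frac CB T}\big)$ and $O\big(\sqrt{\frac CB T\log N}\big)$. Their upper bound extends to changing costs.

Two natural attempts to remove the logarithm run into trouble. One is to keep their packing of the experts into affordable bins and use a better learning rule. For a fixed packing into large bins, however, a logarithmic factor is unavoidable [7]. The other is to query promising experts more often. When costs change, these may be exactly the experts that become expensive. Our main result overcomes this second difficulty.

**Theorem 1** *Suppose that losses, costs and budgets are fixed in advance, and that the set of experts costing more than half the budget is the same in all rounds (it may be empty). Let $R^\star$ be the positive solution of $R^2=\sum_{t=1}^T\min\{\frac{C_t}{B_t}+\log N,\,R\}$. There is an algorithm, which sees the costs and budget of a round only when that round begins, with expected regret*
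$$O(R^\star)\;\le\;O\left(\sqrt{\sum_{t=1}^T\frac{C_t}{B_t}+T\log N}\right).$$
*Conversely, for every fixed cost vector and every sequence of budgets, each algorithm has expected regret $\Omega(R^\star)$ on some loss sequence.*

The hypothesis always holds in the setting of the main theorem of [2], where the minimax regret is therefore $\Theta\big(\min\{T,\sqrt{(C/B+\log N)T}\}\big)$. It also holds for arbitrarily changing costs if no expert exceeds half the budget. In that case a $1/\log N$ fraction of the total cost suffices for the full-information rate $O(\sqrt{T\log N})$. Earlier bounds give $O(\sqrt T\log N)$ at this budget.

Our second result shows that the costs must be chosen obliviously.

**Theorem 2** *Let $K\ge2$, $N\ge256K$ and $B_t=1$. There is a rule that sets costs $c_t(h)\le\frac12$ with $C_t\le K$, as a function of the learner's past observations, under which every algorithm has expected regret $\Omega\big(\min\{T,\sqrt{KT\log(N/K)}\}\big)$ on some fixed loss sequence.*

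The analysis in [2] treats each round conditionally on the past, so it remains valid for such costs. Theorem 2 shows that it is optimal for them when also $N\ge K^2$ and $T\ge K\log N$. No argument that tolerates reactive costs can prove Theorem 1.

## 2 Related work

The closest work is [2], from which we take the model and the idea of querying a bin. Seldin et al. [13] had treated equal costs. Yun et al. [15] later gave a two-layer algorithm with order-optimal adversarial regret for bandits with additional observations. The additive form of the rate for equal, fixed costs should be credited to them. Our contribution is to attain it when the costs are unequal and change adversarially.

A packing into bins defines a feedback graph made of cliques. Chen, He and Zhang [7] showed that fixed cliques of sizes $m_i$ have minimax regret $\Theta(\sqrt{T\sum_i\log(1+m_i)})$. Eldowa et al. [8] handle changing graphs. Their result, combined with binning, gives $O(\sqrt{\bar KT(1+\log(N/\bar K))})$, where $\bar K$ is the average of $\max\{1,C_t/B_t\}$. This is the best earlier bound that we know for changing costs.

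Several of our tools are borrowed. The weight update follows second-order methods with one learning rate per expert [6, 10], and weights are replenished in the spirit of Fixed Share [11]. Random samples of experts have been used against oblivious adversaries to save memory [12, 14]. The master algorithm in Section 6 is a version of the hedged Tsallis-INF of Foster et al. [9], which builds on [1, 3]. The lower bound in Theorem 1 adapts standard constructions [2, 4, 5]. The new parts are the rule that decides how often each expert is queried, its analysis in Lemmas 5–7, and Theorem 2.

## 3 Preliminaries

Let $\mathcal H$ be a set of $N\ge2$ experts. Round $t$ begins with the announcement of a budget $B_t>0$ and costs $c_t(h)\in[0,B_t]$. The learner picks a set $S_t$ of cost at most $B_t$ and an expert $h_t\in S_t$. It pays $b_t:=\ell_t(h_t)$ and sees $\ell_t(h)\in[0,1]$ for each $h\in S_t$. We write $C_t=\sum_hc_t(h)$, $K_t=C_t/B_t$, and
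$$\mathrm{Regret}_T=\sum_{t=1}^Tb_t-\min_h\sum_{t=1}^T\ell_t(h).$$
Except in Theorem 2, the whole input is fixed before play.

The symbol $\mathbb E_t$ denotes expectation given all random choices made before round $t$. A *stopping time* is a random $\tau\le T$ such that these choices determine whether $t\le\tau$. The *regret up to $\tau$* is $\max_h\mathbb E\sum_{t\le\tau}(b_t-\ell_t(h))$. Logarithms are natural and implied constants are universal. We use Ville's inequality: a nonnegative supermartingale starting at $a$ ever reaches $x$ with probability at most $a/x$.

For a nonnegative sequence $k=(k_t)$, not identically zero, let $\Psi(k)$ be the positive solution of $\sum_t\min\{k_t,R\}=R^2$. It is unique because the ratio of the two sides is strictly decreasing in $R$. Put $\Psi(0)=0$. Then $\Psi$ is monotone, $\Psi(k)\le\sqrt{\sum_tk_t}$, and a constant sequence has $\Psi(k)=\min\{T,\sqrt{kT}\}$. It is also subadditive, since for $R=R_1+R_2$,
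$$\min\{k_t+k_t',R\}\le\tfrac R{R_1}\min\{k_t,R_1\}+\tfrac R{R_2}\min\{k'_t,R_2\}.$$
In this notation $R^\star=\Psi(K+\log N)$.

## 4 Algorithm

In this section and the next, no expert costs more than half the budget. We rescale so that $B_t=2$ and $c_t(h)\le1$. Set
$$\lambda_1=\max\{25,\lceil\log N\rceil\},\qquad \lambda_2=\max\{25,\lceil\lambda_1^{1/11}\rceil\},\qquad k_t=C_t+2\lambda_1 .$$
We assume that the algorithm is given a number $R$ with
$$k_t\le R\ \text{ for all }t,\qquad \sum_tk_t\le R^2. \tag{1}$$
Section 6 removes the need to know $R$ and admits more expensive experts.

The algorithm spends half its budget on the expert it follows and half on a random bin. An expert may be placed in several bins, and their number is its *multiplicity*. A random set of *scouts* always has the largest multiplicity. Any other expert earns a larger multiplicity by appearing to beat the algorithm, and is handicapped as its cumulative cost grows. Because the algorithm keeps up with the scouts, the experts that overcome this handicap will carry only a small share of the cost.

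**Pools.** Expert $h$ is in pool 1 in round $t$ if $\sum_{i\le t}c_i(h)\le R^2/\lambda_1^{11}$, and otherwise it is in pool 2. The interval of rounds that it spends in a pool is its *stay* there. Pool $j$ uses $\lambda=\lambda_j$ and $\eta=\lambda/R\le\frac12$. Each pool has its own scouts, blocks and bins. We omit the pool index, and these quantities always refer to the pool of the expert under discussion. The scout set $U$ contains each expert independently with probability $1/\lambda$.

**Blocks.** Round 1 opens a block. Round $t$ opens a new block if adding $k_t$ to the current one would bring its total above $R^2/\lambda^4$. Let $\underline t$ be the opening round of the block containing $t$. Define
$$\pi_t(h)=\frac1N+\frac1{R^2}\sum_{i\le t}c_i(h).$$
A round $t$ of a stay of $h$ is *regular* if $\underline t$ belongs to that stay and $\pi_t(h)\le2\pi_{\underline t}(h)$. Otherwise it is *irregular*. Pools, blocks and regularity depend only on the input.

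**Multiplicities.** Let $\sigma$ be the first block opening in a stay of $h$, if there is one. At each block opening $s$ in the stay, the *deficit* of $h$ is
$$u_s(h)=1+\frac1R\sum_{t=\sigma}^{s-1}\Big(\hat\ell_t(h)-b_t+\frac{9D_t}R\Big)+\frac1\lambda\log\frac{\pi_s(h)}{\pi_\sigma(h)}, \tag{2}$$
where $\hat\ell_t$ and $D_t$ are defined below. The last term is the handicap. The multiplicity of $h$ is
$$g_t(h)=\begin{cases}\lambda&\text{if }h\in U,\\ 1&\text{if }h\notin U\text{ and }t\text{ is irregular},\\ \big\lceil 1/\max\{u_{\underline t}(h),1/\lambda\}\big\rceil&\text{otherwise.}\end{cases} \tag{3}$$
It is an integer between $1$ and $\lambda$.

**Bins.** A pool uses $J_t=\lambda+\lfloor2\sum_hc_t(h)g_t(h)\rfloor$ bins of capacity 1, where the sum is over its members. Put $D_t=2J_t$. Process the members in decreasing order of cost, and place $h$ in $g_t(h)$ distinct bins whose current load is at most $\frac12$.

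At least $\lambda$ such bins always exist, by the choice of $J_t$. If $c_t(h)\le\frac12$, then $h$ fits in them. If $c_t(h)>\frac12$, then so were all earlier costs, and these bins are empty.

---

**Algorithm 1** Budgeted Experts with Scouts

Draw the two scout sets independently and set $w_0^+(h)=0$. For $t=1,\dots,T$:

1. Update the pools, blocks and multiplicities, and pack the bins.
2. If $t$ begins a stay of $h$ or opens a block of its pool, *top up* its weight: $w_t(h)=w^+_{t-1}(h)+\pi_t(h)/\lambda^4$. Otherwise set $w_t(h)=w^+_{t-1}(h)$.
3. Draw $h_t$ from the distribution $p_t(h)\propto\eta\, w_t(h)$ on $\mathcal H$.
4. Independently choose a uniform pool and a uniform bin $Q_t$ of that pool. Query $S_t=Q_t\cup\{h_t\}$ and follow $h_t$.
5. For every $h$, set
$$\hat\ell_t(h)=\begin{cases}\frac{D_t}{g_t(h)}\,\ell_t(h)\,\mathbf I[h\in Q_t]&\text{if }D_t\le R,\\ 1&\text{if }D_t>R,\end{cases}$$
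$$w_t^+(h)=w_t(h)\exp\Big(\eta\big(b_t-\hat\ell_t(h)\big)-\frac{2\eta^2D_t}{g_t(h)}\Big).$$

---

## 5 Analysis

We begin with three elementary lemmas. We then bound the regret by the number of bins, and finally bound the number of bins.

**Lemma 1** *We have $\sum_h\pi_t(h)\le2$. In each pool the following hold surely.*

*(a) During a stay of $h$, $\log(2/\pi_t(h))=O(\lambda)$. The total cost of $h$ over the stay is $O(R^2/\lambda^{11})$.*

*(b) There are at most $3\lambda^4$ blocks. On a block with at least two rounds, $\sum D_t\le4R^2/\lambda^3$.*

*(c) Over the irregular rounds of a stay, $\sum D_t=O(R^2/\lambda^2)$.*

**Proof:** The first claim follows from (1). In pool 1, part (a) follows from $\pi_t(h)\ge1/N$ and the definition of the pool. In pool 2 we have $\pi_t(h)\ge\lambda_1^{-11}\ge\lambda_2^{-121}$, and the total cost is at most $T\le R^2/\lambda_1=O(R^2/\lambda_2^{11})$.

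The sum of $k_t$ over two consecutive blocks exceeds $R^2/\lambda^4$, so there are at most $2\lambda^4+1$ blocks. Over a block with at least two rounds the sum is at most $R^2/\lambda^4$. Since $D_t\le4\lambda k_t$, part (b) follows.

A block containing an irregular round has at least two rounds. In such a block either the stay begins or $\pi_t(h)$ doubles. By (a) there are $O(\lambda)$ such blocks, which gives (c). □

**Lemma 2** *Write $\ell=\ell_t(h)$, $\hat\ell=\hat\ell_t(h)$ and $g=g_t(h)$. Then*
$$0\le\hat\ell\le\frac Rg,\qquad \ell\le\mathbb E_t\hat\ell\le\min\Big\{1,\ell+\frac{D_t}R\Big\},\qquad \mathbb E_t\hat\ell^2\le\frac{D_t}g,\qquad \mathbb E_t(b_t-\hat\ell)^2\le\frac{D_t}g .$$

**Proof:** If $D_t>R$, then $\hat\ell=1$ and the claims follow from $g\le\lambda\le R$. Otherwise $h\in Q_t$ with probability $g/D_t$. So $\hat\ell$ has mean $\ell$ and variance at most $D_t/g-1$, and it is conditionally independent of $b_t\in[0,1]$. All four claims follow. □

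**Lemma 3** *Let $W=\max_t\sum_hw_t^+(h)$. Then $\Pr[W\ge x]\le14/x$. If $h$ is topped up in round $r$ and $[r,t]$ lies within one stay, then*
$$\pi_r(h)\exp\Big(\sum_{i=r}^t\Big[\eta\big(b_i-\hat\ell_i(h)\big)-\frac{2\eta^2D_i}{g_i(h)}\Big]\Big)\le\lambda^4w_t^+(h). \tag{4}$$

**Proof:** Inequality (4) holds because later top-ups only increase the weight.

Put $d(h)=\langle p_t,\ell_t\rangle-\ell_t(h)$ and $v=\eta^2D_t/g_t(h)$. We use $e^x\le1+x+x^2$ for $x\le1$, Lemma 2, and $1+\eta d(h)\ge\frac12$ to get
$$\mathbb E_te^{\eta(b_t-\hat\ell_t(h))}\le1+\eta d(h)+v\le(1+\eta d(h))e^{2v}.$$
Thus $\mathbb E_tw_t^+(h)\le w_t(h)(1+\eta d(h))$. The choice of $p_t$ gives $\sum_h\eta w_t(h)d(h)=0$. Hence the total weight plus all future top-ups is a nonnegative supermartingale. The top-ups are deterministic, and in each pool they sum to at most $(3\lambda^4+1)\cdot2/\lambda^4\le7$. Ville's inequality completes the proof. □

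**Lemma 4** *Let $\tau$ be a stopping time, and let $I$ be the set of rounds $t\le\tau$ in a stay of $h$. Then*
$$\mathbb E\sum_{t\in I}(b_t-\ell_t(h))\le O(R)+\frac{10}R\,\mathbb E\sum_{t=1}^TD_t .$$

**Proof:** Let $a$ be the first round of the stay and $G=\eta^{-1}\log(\lambda^4\max\{W,1\}/\pi_a(h))\ge0$. Lemmas 1(a) and 3 give $\mathbb EG=O(R)$. By (4), any interval $I'\subseteq I$ that starts with a top-up satisfies
$$\sum_{t\in I'}(b_t-\hat\ell_t(h))\le G+\frac2R\sum_{t\in I'}D_t+2\eta\sum_{t\in I':\,g_t(h)<\lambda}D_t. \tag{5}$$

Apply (5) to the rounds of $I$ that precede its first block opening. They are all irregular, so the last term is $O(R)$ by Lemma 1(c). If $I$ contains no block opening, this covers all of $I$.

Otherwise let $s$ be the last block opening in $I$ with $u_s(h)>0$. It exists because $u_\sigma(h)=1$. By (2) and Lemma 1(a),
$$\sum_{t=\sigma}^{s-1}(b_t-\hat\ell_t(h))\le O(R)+\frac9R\sum_{t=\sigma}^{s-1}D_t .$$

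From $s$ onward, a round of $I$ with $g_t(h)<\lambda$ is irregular or lies in the block of $s$. If that block has at least two rounds, apply (5) from $s$. If it has one round, bound the term of that round by 1 and apply (5) from $s+1$. In both cases the last term of (5) is $O(R)$, by Lemma 1(b,c).

Adding the pieces gives, surely, $\sum_{t\in I}(b_t-\hat\ell_t(h))\le2G+O(R)+\frac9R\sum_tD_t$. Whether $t\in I$ is determined before round $t$. By Lemma 2, replacing $\hat\ell_t$ with $\ell_t$ therefore adds at most $\frac1R\mathbb E\sum_tD_t$ in expectation. □

To bound the number of bins we must show that deficits are seldom small. A deficit can be small because of estimation noise or because the expert really has done well, and we separate these two causes. Fix a stay of $h$. For its block openings $s$ and its rounds $t\ge\sigma$, define
$$P_s=\frac1R\sum_{i=\sigma}^{s-1}\Big(\ell_i(h)-b_i+\frac{4D_i}R\Big)+\frac1\lambda\log\frac{\pi_s(h)}{\pi_\sigma(h)},$$
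$$y_t=1+\frac1R\sum_{i=\sigma}^{t-1}\Big(\hat\ell_i(h)-\ell_i(h)+\frac{5D_i}R\Big)+\max_{r\le t}P_r,\qquad z_s=\max_{r\le s}P_r-P_s .$$
The maxima range over block openings in the stay. Then $u_s(h)=y_s-z_s$, $z_s\ge0$ and $y_\sigma=1$. Put $\rho=\lambda^{-1/2}$. The next lemma controls the noise.

**Lemma 5** *For every block opening $s$ in the stay and every $v\ge\rho$, we have $\Pr[y_s\le v]=O(v^2)$.*

**Proof:** Let $\delta_t=D_t/R^2$ and $\zeta_t=(\hat\ell_t(h)-\mathbb E_t\hat\ell_t(h))/R$. Lemma 2 and $R\ge2\lambda\ge10/\rho$ give
$$y_{t+1}\ge y_t+5\delta_t+\zeta_t,\qquad \zeta_t\ge-\rho/10,\qquad \mathbb E_t\zeta_t^2\le\delta_t/g_t(h).$$
Let $\theta$ be the first $t\in[\sigma,s]$ with $y_t\le\rho$ or $y_t<y_{\underline t}/2$, and let $\theta=s$ if there is none. The display shows that $y_\theta>0$.

Taylor's theorem gives $(1+x)^{-2}\le1-2x+5x^2$ for $x\ge-\frac1{10}$. For $t<\theta$, apply this with $x=\zeta_t/(y_t+5\delta_t)$ to get
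$$\mathbb E_t\,y_{t+1}^{-2}\le y_t^{-2}\cdot\frac{1+5\delta_t/(g_t(h)y_t^2)}{(1+5\delta_t/y_t)^2}.$$
In a regular round, $1/g_t(h)\le\max\{u_{\underline t}(h),1/\lambda\}\le y_{\underline t}\le2y_t$, so the fraction is at most 1. In an irregular round it is at most $1+5\lambda\delta_t$. By Lemma 1(c), the product of these factors over all irregular rounds is surely $O(1)$. Dividing $y_t^{-2}$ by the running product gives a supermartingale up to time $\theta$. Hence $\mathbb Ey_\theta^{-2}=O(1)$ and $\Pr[y_\theta\le v]=O(v^2)$.

It remains to consider the event $y_s\le v<y_\theta$. On this event $\theta<s$ and $\rho<y_\theta<y_{\underline\theta}/2$. Consequently $\sum_{t=\underline\theta}^{\theta-1}\zeta_t<-\rho$, within a block of at least two rounds.

Since $\hat\ell_t(h)\ge0$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\mathbb E_te^{-a\zeta_t}\le e^{a^2\delta_t/2}$ for every $a>0$. Take $a=\lambda^{3/2}$ and recall that $\sum\delta_t\le4/\lambda^3$ on such a block. By Ville's inequality, the probability of such a drop in a given block is at most $e^{2-\lambda}$. A union bound over the blocks gives $3\lambda^4e^{2-\lambda}=O(1/\lambda)=O(v^2)$. □

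The scouts control the second cause. Here we use that the input is fixed before they are drawn.

**Lemma 6** *For each pool there is a set $\mathcal E$ of $O(\lambda^{10})$ experts, depending only on the input, such that at every block opening $s$,*
$$\sum_{h\notin\mathcal E}\pi_s(h)\Pr[z_s(h)>\rho]=O(\lambda^{-5}),$$
*where the sum is over the members of the pool in round $s$.*

**Proof:** Fix block openings $r<s$, and let $A$ be the set of experts whose stay contains $[r,s]$. Sums over $t$ below run from $r$ to $s-1$. Define
$$\alpha(h)=\pi_r(h)e^{-\eta\sum_t\ell_t(h)},\qquad F=e^{\eta\sum_t(b_t-4D_t/R)},$$
and extend $\alpha$ additively to sets. For $h\in A$ we have
$$\pi_s(h)\,e^{\lambda(P_r(h)-P_s(h))}=\alpha(h)F. \tag{6}$$

The numbers $\alpha(h)$ are deterministic. Sort $A$ by decreasing $\alpha$ and cut it into groups $A_0,A_1,\dots$ of size $\lambda^2$, the last possibly smaller. Let $\mathcal E$ be the union of the groups $A_0$ over all $O(\lambda^8)$ pairs $(r,s)$. A pair with $A=A_0$ contributes nothing below, so assume $A\ne A_0$.

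A full group has no scout with probability at most $e^{-\lambda}$. If $A_{j-1}$ has a scout, then $\alpha(A_j)\le\lambda^2\alpha(U\cap A_{j-1})$. By Markov's inequality, except with probability $2e^{-\lambda}$, the groups whose predecessor has no scout carry at most half of $\alpha(A\setminus A_0)$. In that case
$$\alpha(A\setminus A_0)\le2\lambda^2\alpha(U\cap A). \tag{7}$$

For $h\in U\cap A$, let $Z(h)=\exp\big(\eta\sum_t(\hat\ell_t(h)-\ell_t(h)-2D_t/R)\big)$. A scout has $g_t(h)=\lambda$, so Lemma 2 gives $\eta\hat\ell_t(h)\le1$ and
$$\mathbb E_te^{\eta\hat\ell_t(h)}\le1+\eta\,\mathbb E_t\hat\ell_t(h)+\eta^2D_t/\lambda\le e^{\eta(\ell_t(h)+2D_t/R)}.$$
Thus $\mathbb E[Z(h)\mid U]\le1$. Let $\bar Z$ be the $\alpha$-weighted average of $Z$ on $U\cap A$, or zero if this set is empty. Then $\mathbb E\bar Z\le1$.

For a scout, (4) reads $\alpha(h)F/Z(h)\le\lambda^4w^+_{s-1}(h)$. Summing over $U\cap A$ and using the convexity of $1/x$ yields
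$$\alpha(U\cap A)F\le\lambda^4W\bar Z. \tag{8}$$

Except with probability $O(e^{-\sqrt\lambda/3})$, inequality (7) holds and both $W$ and $\bar Z$ are at most $e^{\sqrt\lambda/3}$. Then (6)–(8) give
$$\sum_{h\in A\setminus A_0}\pi_s(h)\,\mathbf I[P_r(h)-P_s(h)>\rho]\le e^{-\sqrt\lambda}\alpha(A\setminus A_0)F\le2\lambda^6e^{-\sqrt\lambda/3}.$$
The left side never exceeds 2, so its expectation is $O(\lambda^6e^{-\sqrt\lambda/3})$. Finally, $z_s(h)>\rho$ means that $P_r(h)-P_s(h)>\rho$ for some opening $r<s$ in the stay. Summing over $r$ gives $O(\lambda^{10}e^{-\sqrt\lambda/3})=O(\lambda^{-5})$. □

**Lemma 7** *In each pool, $\mathbb E\sum_tD_t=O(R^2)$.*

**Proof:** Since $2\lambda T\le R^2$, it suffices to bound $\sum_t\sum_hc_t(h)\,\mathbb Eg_t(h)$. In an irregular round, $\mathbb Eg_t(h)\le2$.

Consider a regular round and put $s=\underline t$. If $z_s\le\rho$ and $y_s>2\rho$, then $u_s(h)\ge y_s/2$. Therefore
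$$g_t(h)\le1+\lambda\mathbf I[h\in U]+\lambda\mathbf I[y_s\le2\rho]+\frac2{y_s}\mathbf I[y_s>2\rho]+\lambda\mathbf I[z_s>\rho].$$
The second term has mean 1, and the third has mean $O(1)$ by Lemma 5. The same lemma bounds the mean of the fourth by $2+\int_1^{1/(2\rho)}O(x^{-2})\,dx=O(1)$. So the irregular rounds and the first four terms contribute $O(\sum_tC_t)=O(R^2)$.

For the last term, the experts in $\mathcal E$ contribute at most $\lambda\cdot O(\lambda^{10})\cdot O(R^2/\lambda^{11})=O(R^2)$, by Lemma 1(a). For any expert $h$, its cost over the regular rounds of the block opened at $s$ is at most $2R^2\pi_s(h)$. By Lemma 6, the experts outside $\mathcal E$ therefore contribute at most $\lambda\cdot3\lambda^4\cdot2R^2\cdot O(\lambda^{-5})=O(R^2)$. □

**Theorem 3** *If no expert exceeds half the budget and (1) holds, then Algorithm 1 has regret $O(R)$ up to every stopping time.*

**Proof:** Each expert has at most two stays. Apply Lemmas 4 and 7 to each. □

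## 6 Extensions

**Unknown Totals.** A doubling argument removes the need to know $R$ or $T$.

**Lemma 8** *Let $k_t\ge1$ be determined by the costs and budget of round $t$. Suppose that for each $R$ some algorithm has regret $O(R)$ on inputs satisfying (1). Then a single algorithm has regret $O(\Psi(k))$. If the hypothesis holds up to every stopping time, so does the conclusion.*

**Proof:** Use phases with $R=1,2,4,\dots$, each with fresh randomness. A phase continues as long as its sum of $\min\{k_t,R\}$ stays at most $R^2$. In a round with $k_t>R$, follow an arbitrary fixed expert. A phase has at most $R$ such rounds. Pass its other rounds to the algorithm tuned to $R$.

These subsequences depend only on the input and satisfy (1), so each phase contributes $O(R)$. A phase can end before the input does only if $R<\Psi(k)$. Since $\Psi(k)\ge1$, the values of $R$ sum to at most $4\Psi(k)$. □

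In Section 4 we had $k_t=O(K_t+\log N)$. Theorem 3 and Lemma 8 thus give the following.

**Theorem 4** *There is a universal constant $\kappa\ge1$ and an algorithm $\mathcal A$ such that, whenever no expert exceeds half the budget, the regret of $\mathcal A$ up to every stopping time is at most $\kappa\Psi(K+\log N)$.*

**Expensive Experts.** Following a very expensive expert may leave no money for a bin. We treat such experts as bandit arms, with one further arm for $\mathcal A$. As in [9], that arm receives a bonus when its feedback becomes scarce.

**Theorem 5** *Suppose that $c_t(h)\le B_t/2$ in all rounds for every $h$ outside a known set $\mathcal X$ of $M$ experts. Then some algorithm has expected regret $O(\Psi(K+M+\log N))$.*

**Proof:** By Theorem 4 we may assume $M\ge1$. By Lemma 8 we may assume that we know $R$ with $\sum_tk_t\le R^2$, where now $k_t=K_t+M+\log N$. The arms are the members of $\mathcal X$ and an arm $0$, which stands for $\mathcal A$ run on $\mathcal H\setminus\mathcal X$. If that set has one member, $\mathcal A$ just follows it. If it is empty, omit arm 0, the epochs and the coins below, and draw arms directly from $q$.

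Put $\beta_0=4\kappa R$ and $\beta_i=R/\sqrt M$ for $i\in\mathcal X$. For a vector $L$ indexed by the arms, define
$$\Phi(L)=\max_{\nu<\min_iL_i}\Big(\nu-\sum_i\frac{\beta_i^2}{L_i-\nu}\Big).$$
At the maximizer, $q_i=\beta_i^2/(L_i-\nu)^2$ is a probability distribution. We have $\Phi(L)\le\min_iL_i$ and $\Phi(0)=-2(\sum_i\beta_i^2)^{1/2}\ge-O(R)$. Evaluating at the same $\nu$ shows that, whenever the denominators are positive,
$$\Phi(L+x)-\Phi(L)\ge\sum_i\frac{q_ix_i}{1+x_i\sqrt{q_i}/\beta_i}. \tag{9}$$

The master starts with $L=0$ in epoch $j=0$. In each round it does the following.

1. While $q_0<4^{-j}$, increase $j$ by one, subtract the bonus $\kappa R2^j$ from $L_0$, recompute $q$ and restart $\mathcal A$.
2. Toss a coin $\xi_t$ that equals 1 with probability $4^{-j}$. If $\xi_t=1$, choose arm 0 and let $\mathcal A$ play the round.
3. If $\xi_t=0$, draw an arm from $(q-4^{-j}e_0)/(1-4^{-j})$, where $e_0$ is the point mass on arm 0, and hide the round from $\mathcal A$. For an arm in $\mathcal X$, query and follow that expert. For arm 0, query and follow a sample from the distribution $p_t$ that $\mathcal A$ would have used.
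4. Add $b_t/q_i$ to the coordinate $L_i$ of the chosen arm.

Arm $i$ is chosen with probability $q_i$. A bonus lowers $\nu$ and hence every $q_i$ with $i\ne0$. It therefore raises $q_0$, so the loop in step 1 terminates. Epoch 0 contains no round because $q_0<1$.

Just before bonus $j$ we have $\sqrt{q_0}<2^{1-j}$, so the denominator in (9) exceeds $\frac12$. The bonus thus lowers $\Phi$ by at most $8\kappa R2^{-j}$, and these amounts sum to $O(R)$. By (9), step 4 raises $\Phi$ by at least $b_t-1/(\beta_i\sqrt{q_i})$. The subtracted term has conditional mean $\sum_i\sqrt{q_i}/\beta_i\le2M/R$, and $MT\le R^2$. Hence the final vector $L$ satisfies
$$\mathbb E\sum_tb_t\le\mathbb EL_i+O(R)\quad\text{for every arm }i. \tag{10}$$
For $i\in\mathcal X$ we have $\mathbb EL_i=\sum_t\ell_t(i)$, as required.

Now fix $h\notin\mathcal X$, put $d_t=\langle p_t,\ell_t\rangle-\ell_t(h)$, and condition on the history at the start of epoch $j$. Draw in advance coins of bias $4^{-j}$ for all remaining rounds, together with the master's other randomness. Given these draws, $\mathcal A$ faces a fixed subsequence of the input, and the end of the epoch is a stopping time for it. Also, $\xi_t$ is independent of $d_t$ and of whether the epoch reaches round $t$. Theorem 4 and Jensen's inequality give
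$$\mathbb E\sum_{t\in\text{epoch }j}d_t=4^j\,\mathbb E\sum_{t\in\text{epoch }j}\xi_td_t\le4^j\kappa\,\mathbb E\sqrt{\textstyle\sum_t\xi_tk_t}\le\kappa R2^j .$$
The right side is the bonus of epoch $j$. Since $\mathbb EL_0$ equals $\mathbb E\sum_t\langle p_t,\ell_t\rangle$ minus the expected bonuses, we get $\mathbb EL_0\le\sum_t\ell_t(h)$. Inequality (10) finishes the proof. □

Under the hypothesis of Theorem 1, the set $\mathcal X$ can be read off in round 1, and $M\le2K_t$ for every $t$. Theorem 5 therefore proves the upper bound in Theorem 1.

## 7 Lower Bounds

We first prove the converse in Theorem 1. Both arguments in this section draw the losses at random before play, so averaging yields a fixed loss sequence with at least the stated regret.

**Theorem 6** *For any fixed costs $c(h)$ of total $C$ and any budgets $B_t\ge\max_hc(h)$, every algorithm has expected regret $\Omega(\Psi(K+\log N))$ on some loss sequence.*

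**Proof:** Let $K'_t=K_t\mathbf I[K_t\ge4]$. By subadditivity, it suffices to prove the two bounds $\Omega(\Psi(4+\log N))$ and $\Omega(\Psi(K'))$.

For the first, let $d=\min\{T,\lfloor\log_2N\rfloor\}$. Label the experts by vectors in $\{0,1\}^d$, using every label. Form $d$ segments of $n=\lfloor T/d\rfloor$ rounds, with zero losses in any remaining rounds. In each round of segment $i$, draw a fair bit and give loss 1 to the experts whose $i$th label bit differs from it, and loss 0 to the others. The learner loses $\frac12$ per such round in expectation. By Khintchine's inequality, a sum of $n$ random signs has expected absolute value at least $\sqrt{n/2}$. The expected regret is thus at least $\frac d2\sqrt{n/2}\ge\frac14\sqrt{dT}=\Omega(\min\{T,\sqrt{T\log N}\})$.

For the second, assume $R=\Psi(K')>0$ and set $\varepsilon_t=\min\{K'_t,R\}/(8R)$. Then $\sum_t\varepsilon_t=R/8$. Draw $h^\star$ with probability $c(h^\star)/C$. Losses are independent Bernoulli variables, with mean $\frac12-\varepsilon_t$ for $h^\star$ and mean $\frac12$ for the others.

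Let $\mathbf P$ be the joint law of $h^\star$, the learner's randomness and its observations. Let $\mathbf P_0$ be the same law with every $\varepsilon_t$ replaced by 0. Under $\mathbf P_0$ the set $S_t$ is independent of $h^\star$, so $\mathbf P_0[h^\star\in S_t]\le1/K_t$. Each observation of $h^\star$ contributes divergence $-\frac12\log(1-4\varepsilon_t^2)\le4\varepsilon_t^2$. By the chain rule,
$$\mathrm{KL}(\mathbf P_0\,\|\,\mathbf P)\le\sum_t\frac{4\varepsilon_t^2}{K_t}\le\frac1{16R^2}\sum_t\min\{K_t',R\}=\frac1{16}.$$
Pinsker's inequality gives $\mathbf P[h_t=h^\star]\le\frac14+\frac14$ whenever $\varepsilon_t>0$. The expected regret is therefore at least $R/16$. □

For reactive costs, the adversary prices each expert according to how promising it looks to the learner.

**Proof of Theorem 2:** Draw $h^\star$ uniformly. Losses are independent Bernoulli variables, with mean $\frac12-\varepsilon$ for $h^\star$ and mean $\frac12$ for the others, where
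$$\varepsilon=\min\Big\{\frac14,\ \sqrt{\frac K{32T}\log\frac N{128K}}\Big\}.$$
Let $\Lambda_t(h)$ be the product, over the losses of $h$ observed before round $t$, of $1+2\varepsilon$ for each 0 and $1-2\varepsilon$ for each 1. Define
$$Z_t=\frac1N\sum_h\Lambda_t(h),\qquad \mu_t(h)=\frac{\Lambda_t(h)}{NZ_t},\qquad c_t(h)=\min\Big\{K\mu_t(h),\frac12\Big\}.$$
These costs sum to at most $K$. They are functions of what the learner has already seen, so $\mu_t$ is its posterior for $h^\star$.

Call $h^\star$ *exposed* in round $t$ if $\mu_t(h^\star)>1/(2K)$. The budget constraint gives
$$\Pr[h^\star\in S_t\text{ and }h^\star\text{ is not exposed in round }t]\le\mathbb E\sum_{h\in S_t}\frac{c_t(h)}K\le\frac1K. \tag{11}$$
Together with Lemma 9 below, this gives $\Pr[h_t=h^\star]\le\frac38+\frac1K\le\frac78$. The expected regret is thus at least $\varepsilon T/8$. The theorem follows because $\log\frac N{128K}\ge\frac18\log\frac NK$ when $N\ge256K$. □

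**Lemma 9** *The probability that $h^\star$ is ever exposed is at most $\frac38$.*

**Proof:** Let $n_t$ count the observations of $h^\star$ before round $t$. Each of the following events has probability at most $\frac18$.

- The expert $h^\star$ is observed more than $8T/K$ times while not exposed. This follows from (11) and Markov's inequality.
- Some $Z_t$ is below $\frac18$. Indeed, $Z_t$ is the likelihood ratio of the observations against fair losses. So $1/Z_t$ is a martingale of mean 1 in the learner's filtration, and Ville's inequality applies.
- Some $\Lambda_t(h^\star)/(1+4\varepsilon^2)^{n_t}$ exceeds 8. Given $h^\star$, each new factor of $\Lambda_t(h^\star)$ has mean $1+4\varepsilon^2$, so this ratio is also a martingale of mean 1.

Suppose that none of them occurs and that $t$ is the first round of exposure. Then $n_t\le8T/K$, so
$$\Lambda_t(h^\star)\le8e^{32\varepsilon^2T/K}\le\frac N{16K}.$$
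Since $Z_t\ge\frac18$, this gives $\mu_t(h^\star)\le1/(2K)$, a contradiction. □

## 8 Conclusion

Under the hypothesis of Theorem 1, the budget ratio and $\log N$ enter the optimal regret as a sum, even when costs change in every round. When costs can react to the learner, the product returns.

These results concern rates. The universal constants in our upper bound are very large, and we have run no experiments. One case of the changing-cost problem remains open. If many different experts exceed half the budget at different times, Theorem 5 pays for their number, and we do not know whether the rate of Theorem 1 is still attainable.
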